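# An MFG model of demand side management with endogenous activation: runs, uniqueness and the origin of random jump times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of electricity consumers under a Demand Side Management (DSM) contract. The system operator activates it for a fixed duration when their own load reaches the available production, and may break ties when the two are equal. We assume quadratic individual costs and nondecreasing Lipschitz price and penalty rules. Production and a bounded mean demand are driven by one mean-reverting diffusion.

For every finite horizon and every positive noise level, we prove that the Mean-Field Game (MFG) has an equilibrium. It is unique in law, even when arbitrary public randomisation is allowed. Each activation is either a *run*, which occurs as soon as it would be self-fulfilling, or a jump of a Cox process whose intensity comes from a reflected forward-backward equation. In an example, such jumps are unavoidable and no equilibrium is a function of the Brownian noise. If the operator instead uses a bounded Lipschitz intensity depending on the load, equilibria exist, and they all converge in law to ours as the intensity approaches a threshold rule.

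**Keywords:** demand side management, mean-field games, endogenous common noise, weak equilibrium, reflected FBSDE, Cox process.

## 1 Introduction

An interruptible load contract allows a Transmission System Operator (TSO) to call a temporary cut in consumption when the power system is under stress. The customers who sign it also contribute to that stress. A household that expects a call charges its battery beforehand, and after a call it catches up on postponed consumption. Both reactions raise the load and can provoke the next call.

Alasseur, Campi, Dumitrescu and Zeng [2] describe such contracts by an MFG in which a penalty is switched on for a duration $\theta$ at the jumps of a Poisson process. Production is not represented, and the consumers have no effect on these jumps. A basic question is therefore left open: when is the contract activated, if the TSO responds to the load and the consumers know it?

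**Proposed Mean-Field Game model with activation by the load.** We keep the quadratic costs of [2], add a production process and remove the Poisson clock. Outside the activation windows, the TSO does not let the load exceed production, and it calls the contract only when the load reaches production. The activations are then a common noise whose law is part of the unknown. The interaction is discontinuous, and the controlled state carries no diffusion.

**Literature review.** The model of [2] was extended in [1] to doubly stochastic Poisson activations, whose intensity, to our knowledge, does not depend on the controls. Weak equilibria with common noise were introduced in [6]. A common noise influenced by the population is studied under monotonicity conditions in [5]. In [9], noise acting directly on the state restores uniqueness in linear-quadratic games. Mixed equilibria of obstacle type appear in [4], and endogenous tie-breaking goes back to [16].

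The closest ideas come from economics. Our runs follow the logic of speculative attacks [12, 8], and randomised regime changes appear in [14]. Securities that convert at a market price trigger may have several equilibria or none [17]. Glasserman and Nouri [11] prove existence and uniqueness for them in continuous time, under conditions on the effect of conversion. Their fundamental is exogenous. Here the expectations drive a controlled state, the contract is called repeatedly, and a call may move expectations either way. Our uniqueness proof also uses contagion from extreme states, as in [10].

**Main contributions.** All results are proved under Assumption 2.1: quadratic individual costs, monotone Lipschitz rules, bounded mean demand and one nondegenerate mean-reverting factor. No smallness condition is imposed.

- The threshold game has an equilibrium, unique in law, and we give the conditional law of each activation time (Theorem 4.1).
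- Every bounded Lipschitz load-dependent intensity admits an equilibrium. As the intensity approaches a threshold rule, all such equilibria converge to the threshold equilibrium (Theorem 4.2). This justifies the tie-breaking.
- A contract can be activated with certainty although, without it, the load would very probably never reach production. For other production profiles, the deterministic threshold forces totally inaccessible activation times (Proposition 5.1). Random jump times, postulated in [2], are thus obtained as an outcome.

We work at the mean-field level and do not treat the $n$-player game.

**Organization of the paper.** Section 2 presents the model. Section 3 defines the equilibria and reduces them to a scalar system. Section 4 solves this system, and Section 5 gives two illustrations.

## 2 The Model

Fix $T,\theta>0$. Public information is a filtration $\mathbb F^0$ satisfying the usual conditions and carrying an $\mathbb F^0$-Brownian motion $W^0$. It may be larger than the filtration of $W^0$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F^0_t]$, and a hat denotes optional projection on $\mathbb F^0$. The system is driven by the factor
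$$dB_t=\mu(t,B_t)\,dt+\sigma\,dW^0_t,\qquad B_0=x_0,$$
whose low values mean scarcity.

A consumer has natural demand $Q_t=D(t,B_t)+\xi_t$. She deviates from it by $\alpha_t$ and accumulates $S^\alpha_t=S^\alpha_0+\int_0^t\alpha_u\,du$. The private data $(\xi,S^\alpha_0)$ are square integrable and independent of $\mathcal F^0_T$, the process $\xi$ is càdlàg and centred, and $\mathbb E S^\alpha_0=s_0$. Controls are square integrable and progressive for the public and private information. A fraction $\pi$ of the consumers is passive, so a mean deviation $a_t$ gives the load
$$\ell_t=D(t,B_t)+(1-\pi)a_t .$$

An *activation sequence* consists of $\mathbb F^0$-stopping times $(\tau_i)_{i\ge1}$ with
$$\rho_0=0,\qquad \rho_{i-1}\le\tau_i\le T,\qquad \rho_i=(\tau_i+\theta)\wedge T .$$
The value $\tau_i=T$ means no activation, and it is taken for all $i>\lceil T/\theta\rceil$. The intervals $[\tau_i,\rho_i)$ are the *windows*, and $J$ is the indicator of their union. The points of $[\rho_i,\tau_{i+1})$ are *waiting times*.

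Given $a$ and $J$, the consumer minimises
$$\begin{aligned}\mathbb E\Big[\int_0^T\Big(&\tfrac A2\alpha_t^2+\tfrac C2(S^\alpha_t)^2+\tfrac K2(Q_t+\alpha_t)^2+(Q_t+\alpha_t)\,p(\ell_t)\\&+J_t\,(Q_t-m(t)+\alpha_t-\bar\alpha)\,f\big(\widehat Q_t-m(t)+a_t-\bar\alpha\big)\Big)dt+h_1S^\alpha_T+\tfrac{h_2}2(S^\alpha_T)^2\Big].\end{aligned}$$
Here $p$ is the price rule, $f$ the penalty rule, $m$ the seasonal baseline and $\bar\alpha$ the contracted target.

**Assumption 2.1.**

1. $A>0$, $C,K,h_2\ge0$ and $\pi\in[0,1)$.
2. The functions $p$ and $f$ are nondecreasing and Lipschitz, and $m$ is Lipschitz. The function $D(t,x)$ is bounded, Lipschitz and nonincreasing in $x$.
3. $\sigma>0$, $\mu$ is Lipschitz in $(t,x)$, and $x\mapsto\mu(t,x)+\kappa x$ is nonincreasing for some $\kappa>0$.

This assumption holds throughout. For $j\in\{0,1\}$ and $D=D(t,x)$, let $b^j(t,x,y)$ be the solution $a$ of
$$(A+K)a+KD+p\big(D+(1-\pi)a\big)+j\,f\big(D-m(t)+a-\bar\alpha\big)=y. \tag{2.1}$$
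It will be the mean deviation when stored energy has marginal value $y$. The function $b^j$ is Lipschitz and nondecreasing in $x$. Its slope in $y$ is bounded below by a positive constant, and $b^j(\cdot,\cdot,0)$ is bounded.

Available production is
$$L_t=D(t,B_t)+(1-\pi)\,b^0(t,B_t,B_t). \tag{2.2}$$
Thus we measure production by the marginal value $B_t$ at which uncurtailed consumers would absorb all of it. If $p$ is affine and $D$ is a smooth function of time alone, this covers every Ornstein–Uhlenbeck production process with a smooth seasonal mean.

## 3 The mean-field game problem

### 3.1 The representative consumer problem

For a given activation sequence, call a square integrable $\mathbb F^0$-progressive process $a$ *consistent* if the best response satisfies $\widehat\alpha=a$. Set $F(s)=-Cs$ and $g(s)=-h_1-h_2s$.

**Proposition 3.1.** *The process $a$ is consistent if and only if $a=\dot S$, where $(S,y)$ is a square integrable solution of*
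$$\dot S_t=b^{J_t}(t,B_t,y_t),\quad S_0=s_0,\qquad y_t=\mathbb E_t\Big[g(S_T)+\int_t^TF(S_u)\,du\Big]. \tag{3.1}$$
*There is a constant $R$, independent of the activations, such that $|S|\le R$. The solutions are unchanged if the arguments of $F$ and $g$ are truncated to $[-R,R]$.*

*Proof.* The cost is strictly convex and coercive. As in [2], its minimiser is characterised by
$$(A+K)\alpha_t+KQ_t+P_t=\mathbb E\Big[g(S^\alpha_T)+\int_t^TF(S^\alpha_u)\,du\,\Big|\,\mathcal F_t\Big],$$
where $\mathcal F_t$ is the consumer's information and $P_t=p(\ell_t)+J_tf(\widehat Q_t-m(t)+a_t-\bar\alpha)$. By linearity and independence, $\widehat\alpha$ solves the projected equation. That equation is the first-order condition of a strictly convex problem over public controls, so it determines $\widehat\alpha$. By (2.1), the identity $\widehat\alpha=a$ is then equivalent to (3.1).

Let $M$ bound $|b^j|$ for $|y|\le|h_1|$. Suppose $S_t\ge MT$, and stop when $y$ first becomes nonpositive, or at $T$. Until then $\dot S\ge-M$, so $S\ge0$ and $F(S)\le0$. Optional stopping gives $y_t\le|h_1|$, hence $\dot S_t\le M$. With the symmetric argument, $|S|\le R:=|s_0|+2MT$. The same proof applies to the truncated system. ∎

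From now on $F$ and $g$ are truncated, so they are bounded, Lipschitz and nonincreasing. We take $y$ càdlàg and set $y_{0-}=\mathbb E y_0$. Every solution satisfies
$$|y_t|\le\bar y_t:=\|g\|_\infty+\|F\|_\infty(T-t).$$
Write $\bar y=\bar y_0$, and let $\bar b$ bound $|b^j|$ for $|y|\le\bar y$. The letter $c$ denotes constants that may change from line to line.

### 3.2 Formulation of the equilibria

By (2.2), the uncurtailed load $D+(1-\pi)b^0(t,B_t,y_t)$ minus $L_t$ has the sign of $y_t-B_t$ and a comparable size.

**Definition 3.1.** A *threshold equilibrium* is a filtered probability space as in Section 2, an activation sequence and a solution of (3.1) such that, almost surely:

- (a) $y_t\le B_t$ at all waiting times;
- (b) $\max(y_{\tau_i-},y_{\tau_i})\ge B_{\tau_i}$ whenever $\tau_i<T$.

So the load never exceeds production while the TSO waits, and the TSO acts only if the uncurtailed load has reached production. The definition includes activation at the first time $y\ge B$, activation at the first time $y>B$, and any randomisation in case of equality.

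**Definition 3.2.** Let $\lambda:\mathbb R\to\mathbb R_+$ be bounded and Lipschitz. A *$\lambda$-equilibrium* is defined in the same way, with (a) and (b) replaced by the following condition: the process counting activations on $[0,T)$ has compensator $\int_0^t(1-J_u)\lambda(\ell_u-L_u)\,du$.

**Remark 3.1 (Crossing argument).** Let $t\le\nu$ be stopping times and $\eta\ge0$ a random variable. Suppose that on $[t,\nu]$ the process $y+\int F(S)$ is a supermartingale, $y'+\int F(S')$ is a submartingale, and $S'\ge S-\eta$. Optional stopping gives
$$y'_t-y_t\le\mathbb E_t\big[y'_\nu-y_\nu+CT\eta\big]. \tag{3.2}$$
We always take $\nu$ no later than the first time $y'\le y$. Since $b^j$ increases in $y$, the difference $S'-S$ can then decrease only through differences in the data.

## 4 Solution of the MFG problem

### 4.1 A preliminary existence result

We construct two functions of $(t,x,s)$. The function $G$ is the marginal value $y$ if a window opens now. The function $U$ is the marginal value when the TSO is free to open one. Along a path we write $G_t=G(t,B_t,S_t)$, and similarly for other functions. Set $c_0=1-e^{-\kappa\theta}$.

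**Lemma 4.1.** *Let $G$ be Lipschitz on $[t_0,T]\times\mathbb R^2$ with $|G|\le\bar y$, and let $x-G$ have slope at least $c_0$ in $x$. Then its zero $\Gamma(t,s)$ is Lipschitz, $|\Gamma|\le\bar y$, and $|x-G|\ge c_0|x-\Gamma|$.*

*Moreover, there is a constant $c_*$ with the following property. Let $S$ be adapted with $|\dot S|\le\bar b$, and let $d\in[0,2\bar y+2]$. Let $t_0\le t\le\nu\le T$ be stopping times with $B>\Gamma-d$ on $[t,\nu)$. Then*
$$\mathbb E_t\Big[\nu-t+|G_\nu-G_t|+\int_t^\nu|F(S_u)|\,du\Big]\le c_*\,(B_t-\Gamma_t+d)^+ . \tag{4.1}$$

*Proof.* The statements on $\Gamma$ follow from the slope bound. Put $X=B-\Gamma+d$ and assume $\delta=X_t>0$, since otherwise $\nu=t$. While $X\ge0$, the process $B$ is bounded below, so the drift of $X$ is at most a constant $c$. The first-passage formula for Brownian motion with drift gives
$$\mathbb P(\nu>t+u\,|\,\mathcal F^0_t)\le\frac{2\delta}{\sigma\sqrt{2\pi u}}+\frac{2c\delta}{\sigma^2},$$
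where $\pi$ is here the usual constant. Integrating in $u$ yields $\mathbb E_t[\nu-t]\le c\delta$, and hence $\mathbb E_tX_\nu\le c\delta$. Since $X_\nu\ge0$, we have $|B_\nu-B_t|\le X_\nu+\delta+c(\nu-t)$. This proves (4.1). ∎

**Proposition 4.1.** *There are a constant $N$ and Lipschitz functions $G,U$ on $[0,T]\times\mathbb R^2$, bounded by $\bar y$, nonincreasing in $s$ and equal to $g$ at time $T$, with the following properties.*

*(i) For $(r-\theta)^+\le t\le r\le T$, the window system*
$$\dot S_u=b^1(u,B_u,y_u),\qquad y_u=\mathbb E_u\Big[U(r,B_r,S_r)+\int_u^rF(S)\Big],\qquad (B_t,S_t)=(x,s), \tag{4.2}$$
*has a solution $y_u=H^r(u,B_u,S_u)$. The function $H$ is jointly continuous and uniformly Lipschitz in $s$, and $G(t,\cdot)=H^{(t+\theta)\wedge T}(t,\cdot)$.*

*(ii) The function $x-G$ has slope at least $c_0$ in $x$.*

*(iii) On the run region $\mathcal R=\{G\ge x\}$ we have $U=G$. On $\{G\le x\}$ we have*
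$$G-N(x-G)\le U\le x. \tag{4.3}$$

*(iv) From any $(t,x,s)$, define the waiting solution by $\dot S^*=b^0(\cdot,B,y^*)$ and $y^*=U(\cdot,B,S^*)$. Let $\zeta$ be its entrance time in $\mathcal R$, capped at $T$. Then $y^*+\int(F(S^*)-k)$ is a martingale on $[t,\zeta]$, for a bounded process $k\ge0$ that vanishes outside $\{y^*=B\}$.*

*Proof.* Call a function $\phi$ *regular* if it is Lipschitz, $|\phi(t,\cdot)|\le\bar y_t$, $\phi(T,\cdot)=g$, $\phi$ is nonincreasing in $s$, and $\phi-x$ is nonincreasing in $x$. We prove two implications.

- A regular $U$ on $[t_0,T]$ gives a regular $G$ on $[(t_0-\theta)^+,T]$ satisfying (i) and (ii).
- Such a $G$ gives, on the same interval, a unique regular $U$ satisfying (iii) and (iv).

Starting from $U(T,\cdot)=g$, finitely many iterations then prove the proposition.

*Step 1: two Lipschitz systems.* The first system is (4.2). For the second, given $G$, fix $N>c_*/c_0$ and set
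$$\overline G=G+(x-G)^+,\qquad \underline G=G-N(x-G)^+ .$$
These obstacles are Lipschitz and nonincreasing in $s$, with slope at most $1$ in $x$. Following the penalisation method of [7], consider
$$\dot S_u=b^0(u,B_u,y_u),\qquad y_u=\mathbb E_u\Big[g(S_T)+\int_u^T\big(F(S)+n(\underline G-y)^+-n(y-\overline G)^+\big)\Big]. \tag{4.4}$$
For either system, let $v(t,x,s)$ be the initial value of $y$. We derive a priori estimates that are uniform in $n$.

The penalty is nonpositive when $y\ge G$ and nonnegative when $y\le G$. Stopping when $y$ first falls below $\bar y_u$, and arguing symmetrically, gives $|v|\le\bar y_t$. Hence $|\dot S|\le\bar b$. Along the solution, the terminal datum, and $G$ in the case of (4.4), stay within $c(T-t)$ of $g(s)$. The same stopping argument therefore gives
$$|v(t,x,s)-g(s)|\le c(T-t). \tag{4.5}$$

Now take solutions from $(t,x,s)$ and $(t',x',s')$. Shift them to a common clock and drive them by the same Brownian motion. Stop when $y'-y$ falls to a tolerance $e\ge0$, or when one of them ends. If the primed obstacles exceed the unprimed ones by at most $e$, the primed penalty is the smaller one up to that time. The penalties can then be dropped, and (3.2) holds. We use this in three cases.

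- Let $(t',x')=(t,x)$, $s'\ge s$ and $e=0$. Then $S'\ge S$ until the stopping time, so $v$ is nonincreasing in $s$. Taking $s'=s$ gives uniqueness.
- Let $(t',s')=(t,s)$ and $x'>x$. After an elapsed time $u$, we have $0\le B'-B\le e^{-\kappa u}(x'-x)$, and again $S'\ge S$. For (4.4), the tolerance $B'-B$ gives slope at most $1$ in $x$. For (4.2) with $r=(t+\theta)\wedge T$, tolerance zero gives slope at most $e^{-\kappa\theta}$; if $r=T$, the terminal datum does not depend on $x$.
- In general, let $d=|t-t'|+|x-x'|+|s-s'|$. For (4.2), take windows that either have equal lengths or both have the form $[t,(t+\theta)\wedge T]$. We have $|B'-B|\le cd$ and, until the stopping time, $S'\ge S-cd$. So a tolerance $cd$ is admissible. If the solutions end together, their terminal values satisfy $y'-y\le cd$. Otherwise both are within time $d$ of $T$ when the first one ends, and (4.5) gives the same bound. Hence $v$ is Lipschitz.

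Both systems are solvable by contraction on intervals whose length depends only on the Lipschitz constants. The a priori Lipschitz bound on $v(t,\cdot)$ lets us patch these local solutions, as in [13].

The estimates show that $G$ is regular and satisfies (ii). They also show that $H^r(t,x,s)$ is Lipschitz in $(x,s)$ and under joint shifts of $(r,t)$. Continuity in $t$ follows from $H^r(t,x,s)=\mathbb E[H^r(t+h,B_{t+h},S_{t+h})]+O(h)$. This proves the first implication.

*Step 2: removing the penalty.* By the Arzelà–Ascoli theorem, a subsequence of the functions $v_n$ given by (4.4) converges locally uniformly to a regular $U$. By Gronwall's lemma, the corresponding solutions converge to $(S^*,y^*)$, uniformly on each path and boundedly.

If $U>\overline G$ at some point with $t<T$, the penalty tends to $-\infty$ uniformly on a neighbourhood of that point. The mean exit time from this neighbourhood is bounded below, which contradicts $|v_n|\le\bar y$. With the symmetric argument, $\underline G\le U\le\overline G$. This is (iii).

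Up to the first time $y^*\ge\overline G-\delta$, the negative penalty vanishes on each path for large $n$. Stop the $n$-th solution when that penalty first acts, then let $n\to\infty$ and $\delta\to0$. We find that $y^*+\int F(S^*)$ is a supermartingale as long as $y^*<\overline G$. Likewise, it is a submartingale as long as $y^*>\underline G$.

*Step 3: the lower obstacle is inactive.* Start outside $\mathcal R$, and let $\nu$ be the first time $y^*=\overline G$, capped at $T$. Then $\nu\le\zeta$ and $y^*_\nu\ge G_\nu$. The supermartingale property and (4.1) give
$$U\ge G-c_*(x-\Gamma)>\underline G .$$
So $y^*+\int F(S^*)$ is a continuous submartingale on $[t,\zeta]$. By Step 2, its compensator $\mathcal K$ is carried by $\{y^*=B\}$.

The semimartingale $X=B-y^*$ is continuous and nonnegative. Tanaka's formula gives $\mathbf 1_{\{X=0\}}dX\ge0$, and the martingale part of $X$ does not charge $\{X=0\}$. Therefore
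$$d\mathcal K\le\mathbf 1_{\{y^*=B\}}\,(\mu+F)^+\,du .$$
Since $|B|\le\bar y$ on this set, (iv) follows.

*Step 4: uniqueness of $U$.* Take two waiting solutions $(S,y)$ and $(S',y')$ for the same $G$, from the same point outside $\mathcal R$. As long as $y'>y$, we have $S'\ge S$. Hence the unprimed solution reaches $\mathcal R$ or time $T$ first, and $y'\le y$ at that time. Before the crossing we have $y<y'\le B$, so the unprimed $k$ vanishes. By (3.2), $y'_t\le y_t$. Symmetry concludes the proof. ∎

By the strong Markov property, these solutions can be started at stopping times. Their martingale parts are integrals with respect to $W^0$, so they remain martingales in any admissible $\mathbb F^0$.

### 4.2 Characterization of the solution

We first show that every equilibrium follows $U$ and $H$. To treat both definitions at once, consider a sequence of equilibria, indexed by $n$, of one of two kinds:

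- **(T)** a fixed threshold equilibrium, repeated for all $n$;
- **(I)** $\lambda_n$-equilibria, where
$$\lambda_n=0\ \text{ on }(-\infty,-1/n],\qquad \lambda_n\ge n\ \text{ on }[1/n,\infty). \tag{4.6}$$

We drop the index $n$ from the processes. The symbol $\epsilon_t$ denotes any quantity bounded by $o(1)(1+|B_t|)$, where $o(1)$ is a deterministic null sequence. Note that $\mathbb E_t[\epsilon_\nu]=\epsilon_t$ for stopping times $\nu\ge t$. In case (T), a relation that holds up to $\epsilon_t$ holds exactly.

**Proposition 4.2.** *In both cases, $y_t=U_t+\epsilon_t$ at waiting times, and $y_t=H^{\rho_i}_t+\epsilon_t$ on $[\tau_i,\rho_i]$.*

*Proof.* We argue by backward induction on $i$. Put $\tau=\tau_{i+1}$ and assume
$$y_\tau=G_\tau+\epsilon_\tau. \tag{4.7}$$
This holds for large $i$, since then $\tau=T$. Below, $t$ is a stopping time, and we work on $\{\rho_i\le t<\tau\}$. Bounds valid at all stopping times hold identically, by the optional section theorem.

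Set $\varepsilon=0$ in case (T) and $\varepsilon=c/n$ in case (I). Let
$$\vartheta=\tau\wedge\inf\{u\ge t:y_u\le B_u+\varepsilon\}.$$
Then
$$\mathbb E_t[\vartheta-t]\le\varepsilon,\qquad \max(y_{\tau-},y_\tau)\ge B_\tau-\varepsilon\ \text{ on }\{\tau<T\}. \tag{4.8}$$
In case (T), this is Definition 3.1. In case (I), the intensity is at least $n$ on $[t,\vartheta)$ and vanishes when $y_{u-}<B_u-\varepsilon$.

*Step 1: an upper bound.* By (4.8) and the Cauchy–Schwarz inequality, $\mathbb E_t|B_\vartheta-B_t|=\epsilon_t$. At time $\vartheta$, either (4.7) applies or $y\le B+\varepsilon$. Optional stopping gives
$$y_t\le\max(G_t,B_t)+\epsilon_t. \tag{4.9}$$

*Step 2: contagion through the run region.* For $d>0$, consider two statements about the waiting times at which $B_t\le\Gamma_t-d$:
$$\mathcal P(d):\ y_t\ge G_t-\epsilon_t,\qquad\qquad \mathcal Q(d):\ y_t>B_t+\varepsilon\ \text{ for all large }n.$$
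The statement $\mathcal Q(2\bar y+1)$ holds because $|y|$ and $|\Gamma|$ are at most $\bar y$.

First, $\mathcal Q(d)$ implies $\mathcal P(d')$ for every $d'>d$. Indeed, if $B_t\le\Gamma_t-d'$, the event $\{\vartheta<\tau\}$ requires $B-\Gamma$ to move by $d'-d$ before $\vartheta$. By Markov's inequality, it has conditional probability $\epsilon_t$. Optional stopping at $\vartheta$ and (4.7) give $\mathcal P(d')$.

Next, assume $\mathcal P(d')$ with $d'\le2\bar y+2$. Stop at $\tau$, or earlier when $B\le\Gamma-d'$. By (4.1),
$$y_t\ge G_t-c_*(B_t-\Gamma_t+d')^+-\epsilon_t. \tag{4.10}$$
Fix $\chi\in(0,1)$ with $c_*\chi<c_0(1-\chi)$. If $B_t\le\Gamma_t-(1-\chi)d'$, then (4.10) gives
$$y_t-B_t\ge\big(c_0(1-\chi)-c_*\chi\big)d'-\epsilon_t .$$
The error is uniformly small when $|B_t|\le\bar y+1$, while $y_t-B_t\ge1$ when $B_t\le-\bar y-1$. Hence $\mathcal Q((1-\chi)d')$ holds.

By iteration, $\mathcal P(d)$ and $\mathcal Q(d)$ hold for every $d>0$. Let $d'$ tend to zero slowly with $n$ in (4.10), and combine with (4.9). We obtain
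$$y_t=G_t+\epsilon_t=U_t+\epsilon_t\quad\text{at waiting times in }\mathcal R. \tag{4.11}$$

In the next two steps $G_t<B_t$, and $(S^*,y^*)$ is the waiting solution from $(t,B_t,S_t)$.

*Step 3: $y_t\ge U_t-\epsilon_t$.* Let $\nu$ be the earliest of three times: $\tau$, the entrance of $(u,B_u,S_u)$ in $\mathcal R$, and the first time $y^*-y\le\varepsilon+1/n$. Up to $\nu$ we have $S\le S^*$. So the waiting solution does not enter $\mathcal R$ before $\nu$, and $y^*\le B$ on $[t,\nu]$.

We claim that $y^*_\nu-y_\nu\le\epsilon_\nu$. This is clear for the third stopping rule, and also if $\nu=T$, since $g$ is nonincreasing. At the entrance in $\mathcal R$, (4.7) or (4.11) gives $y_\nu=B_\nu+\epsilon_\nu$. If $\nu=\tau<T$, then $y_{\tau-}\le B_\tau-\varepsilon-1/n$, so (4.8) forces $y_\tau\ge B_\tau-\varepsilon$. The claim and (3.2) conclude this step.

*Step 4: $y_t\le U_t+\epsilon_t$.* Let $a_n$ be the essential supremum of $(y-U)^+$ over the times in $[\rho_i,\tau)$ at which $|B|\le\bar y+1$. Let $\nu$ be the earliest of $\tau$, the first time $y\le y^*$, and the first time $y^*=B$. Before $\nu$ we have $k=0$. On $[t,\nu]$ we have $S\ge S^*$, hence $G_u\le B_u$ and $y^*_u\ge U_u$.

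If $\nu<\tau$, then $y_\nu-y^*_\nu\le\epsilon_\nu$ by (4.9). If $\nu=\tau$, then $y_\nu-y_\nu^*\le G_\tau-U_\tau+\epsilon_\tau$. The difference $G_\tau-U_\tau$ vanishes if $\tau=T$. Otherwise (4.3) gives
$$G_\tau-U_\tau\le N(B_\tau-G_\tau),\qquad\text{equivalently}\qquad G_\tau-U_\tau\le\tfrac N{N+1}(B_\tau-U_\tau).$$
By (4.8), there are two cases. If $y_\tau\ge B_\tau-\varepsilon$, the first bound is $\epsilon_\tau$ by (4.7). If $y_{\tau-}\ge B_\tau-\varepsilon$, then $-\bar y\le B_\tau\le\bar y+\varepsilon$, and so $B_\tau-U_\tau\le a_n+\varepsilon$. By (3.2),
$$y_t-U_t\le\tfrac N{N+1}\,a_n+\epsilon_t .$$
With (4.11), this gives $a_n\le\frac N{N+1}a_n+o(1)$. Hence $a_n\to0$, and $y=U+\epsilon$ on $[\rho_i,\tau)$.

*Step 5: the preceding window.* We show that $y_{\rho_i}=U_{\rho_i}+\epsilon_{\rho_i}$. Only the event $\{\tau=\rho_i<T\}$ remains. In case (I) it is null, because $\rho_i$ is predictable.

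In case (T), consider
$$E=\{\rho_i<T,\ G_{\rho_i}<B_{\rho_i}\le y_{\rho_i-}\}\in\mathcal F^0_{\rho_i-},$$
with $\mathcal F^0_{0-}$ trivial. On $E$ we have $y_{\rho_i}\le B_{\rho_i}$, strictly if $\tau=\rho_i$. Predictability gives $\mathbb E[(y_{\rho_i}-y_{\rho_i-})\mathbf 1_E]=0$, so $\tau>\rho_i$ on $E$. By (b), an immediate activation can therefore occur only in $\mathcal R$, where $U=G$.

For $i\ge1$, now compare $y$ with the solution of (4.2) started at any stopping time in $[\tau_i,\rho_i]$. The crossing argument, in both directions, gives $y=H^{\rho_i}+\epsilon$ there. In particular, (4.7) holds at $\tau_i$. ∎

**Theorem 4.1.** *Under Assumption 2.1, a threshold equilibrium exists, and the law of $(W^0,(\tau_i),S,y)$ is the same for all threshold equilibria.*

*In each of them, $y_t=U(t,B_t,S_t)$ at waiting times and $y_t=H^{\rho_i}(t,B_t,S_t)$ in the windows. Let $(S^*,k,\zeta)$ be given by the waiting solution from $(\rho_i,B_{\rho_i},S_{\rho_i})$. Then, on $\{\rho_i\le t\}$,*
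$$\mathbb P\big(\tau_{i+1}>t\,\big|\,\mathcal F^0_{\rho_i}\vee\sigma(W^0)\big)=\mathbf 1_{\{t<\zeta\}}\exp\Big(-\int_{\rho_i}^t\lambda^*_u\,du\Big),\qquad \lambda^*_u=\frac{k_u}{B_u-G(u,B_u,S^*_u)}. \tag{4.12}$$

We call an activation at $\zeta$ a *run*, and an activation before $\zeta$ a *Cox activation*. The latter is totally inaccessible and occurs only while the load equals production.

*Proof. Existence.* Take independent standard exponential variables $\mathcal E_i$, independent of $W^0$. From $\rho_i$, follow the waiting solution until
$$\tau_{i+1}=\zeta\wedge\inf\Big\{t\ge\rho_i:\int_{\rho_i}^t\lambda^*_u\,du\ge\mathcal E_{i+1}\Big\},$$
and then follow (4.2) until $\rho_{i+1}$. Let $\mathbb F^0$ be the usual augmentation of the filtration generated by $W^0$ and the activations. In it, $W^0$ is a Brownian motion and Cox activations have intensity $\lambda^*$.

The process $y$ is continuous at runs and at the ends of windows, and $y_T=g(S_T)$. A Cox activation almost surely occurs where $k>0$, so $y$ jumps from $B$ to $G$. The compensator of these jumps is $-\int(B-G)\lambda^*=-\int k$, which cancels the drift $k$ in Proposition 4.1(iv). Thus (3.1) holds. Condition (a) follows from (4.3), and (b) holds at both kinds of activation.

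*Uniqueness.* Proposition 4.2 in case (T) gives the feedback formulas. In particular, $S=S^*$ on $[\rho_i,\tau]$, where $\tau=\tau_{i+1}$.

At waiting times $U\le B$, so $B\ge\Gamma$. On $\{\zeta<\tau\}$, apply (4.1) between $\zeta$ and $\tau$ and let $d\downarrow0$. This shows that $\tau\le\zeta$ almost surely.

If $\tau<\zeta$, then $\tau>\rho_i$ by Step 5 above, and $y_\tau=G_\tau<B_\tau$. Condition (b) then gives $y^*_\tau=y_{\tau-}=B_\tau$. Subtracting the equations of $y$ and $y^*$, we find that
$$(B_\tau-G_\tau)\,\mathbf 1_{\{\tau\le u,\ \tau<\zeta\}}-\int_{\rho_i}^{u\wedge\tau}k$$
is a martingale after $\rho_i$.

Work on $\{\rho_i<\zeta\}$, and let $\zeta_j$ be the first time $B-G(\cdot,B,S^*)\le1/j$, capped at $T$. Integrating $1/(B-G)$ against this martingale shows that $\tau$ has the bounded intensity $\lambda^*$ up to $\zeta_j$. So, for $\rho_i\le u<T$,
$$Z_u=\mathbf 1_{\{\tau>u\wedge\zeta_j\}}\exp\int_{\rho_i}^{u\wedge\zeta_j}\lambda^*$$
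is a bounded martingale of finite variation.

Every bounded $\mathcal F^0_{\rho_i}\vee\sigma(W^0)$-measurable variable is its conditional mean at $\rho_i$ plus an integral with respect to $W^0$. That integral is orthogonal to $Z$. Hence $\mathbb E[Z_u\,|\,\mathcal F^0_{\rho_i}\vee\sigma(W^0)]=1$, and letting $j\to\infty$ gives (4.12).

The feedback formulas express $(S,y)$ as a function of $W^0$ and the activation times. Formula (4.12) therefore determines their joint law recursively. ∎

### 4.3 Approximation by load-dependent intensities

**Theorem 4.2.** *Let Assumption 2.1 hold.*

1. *For every bounded Lipschitz $\lambda\ge0$, there is a $\lambda$-equilibrium whose filtration is generated by $W^0$ and one counting process.*
2. *Let bounded Lipschitz intensities $\lambda_n$ satisfy (4.6). For any choice of $\lambda_n$-equilibria, the laws of $(W^0,(\tau_i),S)$ converge weakly to the law in Theorem 4.1, with the uniform topology on paths.*

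*Proof of 1.* A change of variable makes the system order preserving, which allows a monotone iteration as in [3].

Under a reference measure, let $N^0$ be a unit Poisson process independent of $W^0$. Let $\tau_{i+1}$ be its first jump after $\rho_i$, capped at $T$. This fixes $J$. Write
$$b_t(y)=b^{J_t}(t,B_t,y),\qquad \Lambda_t(y)=\lambda\big((1-\pi)(b^0(t,B_t,y)-b^0(t,B_t,B_t))\big),$$
and let $\Pi$ be the truncation to $[-2\bar y,2\bar y]$. We solve $\dot S=b(y)$, $S_0=s_0$, together with
$$-dy=\big[F(S)+(\Lambda(y)-1)\Pi(q)\big]dt-z\,dW^0-q\,(dN^0-dt),\qquad y_T=g(S_T). \tag{4.13}$$

We use the following facts [15]. In this filtration, BSDEs with Lipschitz drivers and square integrable data are uniquely solvable and stable in $L^2$. They satisfy comparison when the difference quotients of the driver in $q$ are bounded and at least $-1$, as they are here.

Put $w=y+\gamma S$. Its terminal value is $g(S_T)+\gamma S_T$, and its driver is
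$$F(S)+\big(\Lambda(w-\gamma S)-1\big)\Pi(q)-\gamma\,b(w-\gamma S).$$
For large $\gamma$, both are nondecreasing in $S$. Indeed, the last term contributes a slope of order $\gamma^2$, and the others a slope of order at most $\gamma$.

Given $S$, let $w[S]$ solve this BSDE. Let $\mathcal TS$ be the solution $S'$ of $\dot S'=b(w[S]-\gamma S')$, $S'_0=s_0$. The map $\mathcal T$ is order preserving.

Define $S^\pm$ by $\dot S^\pm_t=b_t(\pm\bar y_t)$ and $S_0^\pm=s_0$. Comparison gives $w[S^+]_t\le\bar y_t+\gamma S^+_t$, hence $\mathcal TS^+\le S^+$. Likewise $\mathcal TS^-\ge S^-$. The iterates $\mathcal T^jS^+$ therefore decrease to a limit, which is a fixed point by $L^2$ stability. This solves (4.13).

Comparison in (4.13) gives $|y|\le\bar y$, so $\Pi(q)=q$ almost everywhere. Finally, make the absolutely continuous change of measure that gives $N^0$ the bounded intensity $\Lambda_t(y_{t-})$. Then $W^0$ remains a Brownian motion, and (4.13) becomes (3.1).

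*Proof of 2.* The laws of $(W^0,(\tau_i))$ are tight. Given such a pair, define $(\mathbf S,\mathbf y)$ by the forward equation in (3.1) and the feedback formulas of Theorem 4.1. The path $\mathbf S$ depends continuously on the pair. So does $\mathbf y_t$, at pairs for which $t$ is not an endpoint of a window. By Proposition 4.2 and Gronwall's lemma, the $n$-th equilibrium differs from $(\mathbf S,\mathbf y)$ by at most $o(1)(1+\sup|B|)$.

Take a weak limit, with the usual augmentation of the filtration generated by $(W^0_{\cdot\wedge t},(\tau_i\wedge t))$. Test against bounded continuous functions of these variables. This shows that $W^0$ is a Brownian motion in that filtration, and that $(\mathbf S,\mathbf y)$ satisfies (3.1) for all but countably many $t$. Right-continuity extends (3.1) to all $t$.

By (4.8) and Step 2 of Proposition 4.2, for all $t$ and all $d,\delta>0$,
$$\mathbb P\big(\rho_i<t,\ \tau_{i+1}>t+\delta,\ B_t<\Gamma_t-d\big)\longrightarrow0 .$$
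These conditions are open, so the limit never waits in $\{B<\Gamma\}$. With (4.3), this gives (a).

At each activation we have $y_{\tau_i-}\ge B_{\tau_i}-\varepsilon$. In the limit, therefore, $U_{\tau_i}\ge B_{\tau_i}$ on $\{\tau_i<T\}$. If $\tau_i>0$, then $\mathbf y_{\tau_i-}=U_{\tau_i}$, because $H^r(r,\cdot)=U(r,\cdot)$. At time zero, $\mathbb E\mathbf y_0=\lim_n\mathbb Ey_0=U(0,x_0,s_0)$. So (b) holds.

Every limit point is thus a threshold equilibrium, and Theorem 4.1 concludes the proof. ∎

## 5 Two illustrations

Take $\theta<T$, $C=0$ and $h_2>0$. Let $p(x)=p_0+p_1x$ and $f(x)=f_1x^+$, with $p_1,f_1>0$. Let $D=m$ be a strictly decreasing Lipschitz function of time alone. With $A_0=A+K+(1-\pi)p_1$,
$$b^0=\frac{y-p_0-(K+p_1)D(t)}{A_0},\qquad b^1=b^0-\frac{f_1}{A_0+f_1}(b^0-\bar\alpha)^+ .$$

For deterministic $J$, the process $y$ is the constant solving $y=g\big(s_0+\int_0^Tb^{J_t}(t,y)\,dt\big)$. Denote it by $y^\circ$ when there is no window, and by $y^{[r]}$ for a single window starting at $r\le T-\theta$.

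Take $\bar\alpha<b^0(0,y^\circ)$, so that the contract does curtail consumption. For $y\ge y^\circ$, the curtailment $b^0-b^1$ is then positive and strictly increasing in time. Hence
$$y^\circ<y^{[0]}<y^{[r]}\qquad\text{for }0<r\le T-\theta .$$
Finally, let $B_t=\beta(t)+\sigma\int_0^te^{-(t-u)}dW^0_u$, with $\beta$ smooth.

**Proposition 5.1.** *In this setting:*

1. *Let $\beta$ be a constant in $(y^\circ,y^{[0]})$. Without the contract, the probability that the load ever reaches production tends to $0$ as $\sigma\to0$. With the contract, $\tau_1=0$ almost surely, for every $\sigma>0$.*
2. *There is a profile $\beta$ for which the probability of a Cox activation stays bounded away from $0$ as $\sigma\to0$. For small $\sigma$, no threshold equilibrium has $\sigma(W^0)$-measurable activation times. Moreover, neither the rule "activate at the first time $y\ge B$" nor the rule "activate at the first time $y>B$" admits an equilibrium.*

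*Proof of 1.* The first assertion follows from $y^\circ<\beta$. For the second, force a window at time $0$ and continue as in Theorem 4.1. This gives a solution of (3.1) with $y_0=G(0,x_0,s_0)$ and $J\ge\mathbf 1_{[0,\theta)}$. Since $b^1\le b^0$, the crossing argument yields $G(0,x_0,s_0)\ge y^{[0]}>x_0$. Hence $\zeta=0$.

*Proof of 2.* Let $S^{[r]}$ be the state associated with $y^{[r]}$. For any solution of (3.1) and any stopping time $t$, the crossing argument gives
$$|y_t-y^{[r]}|\le c\,|S_t-S^{[r]}_t|+c\,\mathbb E_t\int_t^T|J_u-\mathbf 1_{[r,r+\theta)}(u)|\,du. \tag{5.1}$$
Here $c$ and $\bar y$ do not depend on $\beta$ or $\sigma$.

Fix $0<r<\min(\theta,T-\theta)$ and set $4\delta=y^{[r]}-y^{[0]}$. For a small $\eta<\min(r/2,\theta-r)$, choose $\beta$ such that:

- $\beta\ge\beta(0)=y^{[0]}+2\delta$ on $[0,\eta]$;
- $\beta>\bar y+\delta$ outside $[0,\eta]\cup[r-\eta,r+\eta]$;
- $\beta(r)<-\bar y-\delta$.

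The event $E=\{\sup|B-\beta|\le\delta\}$ has probability tending to $1$ as $\sigma\to0$. On $E$, conditions (a) and (b) force exactly one window, which starts in $[0,\eta]$ or in $[r-\eta,r]$.

On $\{\tau_1\le\eta\}$, estimate (5.1) for the window $[0,\theta)$ gives
$$y_{\tau_1}\le y^{[0]}+c\eta+c\,\mathbb P(E^c\,|\,\mathcal F^0_{\tau_1}).$$
On $E$, a run at such a time requires $y_{\tau_1}\ge y^{[0]}+\delta$. Choose $\eta$ with $c\eta<\delta/2$. By Markov's inequality, the probability of a run in $[0,\eta]$ tends to $0$.

In particular, the initial point lies outside $\mathcal R$ for small $\sigma$, so $y_0\le\beta(0)=y^{[r]}-2\delta$. Estimate (5.1) at time $0$ then gives
$$2\delta\le c\eta+c\,\mathbb P(\tau_1\le\eta)+c\,\mathbb P(E^c).$$
So the probability of a Cox activation in $[0,\eta]$ is bounded below.

By (4.12), the conditional law of $\tau_1$ given $W^0$ has an absolutely continuous part with positive probability. Hence $\tau_1$ is not a function of $W^0$. Finally, either first-time rule would give a threshold equilibrium with $y_{\tau_1}\ge B_{\tau_1}$ on $\{\tau_1<T\}$, by right-continuity. This fails at a Cox activation. ∎

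In the first case, the expectation of a cut is enough to cause it. In the second, a mild early window would spare the consumers a severe later one. If they expect the early window, they do not store enough energy to trigger it; if they do not expect it, they trigger it. The intensity (4.12) is the only one compatible with their expectations.
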